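# MANY PAIRS, ONE SLOW VALLEY: AN EXPONENTIAL SPEEDUP FROM POSITION-AWARE ROPE PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rotary positional embeddings (RoPE) have frequencies that are known before training, and recent experiments suggest that an optimizer can profit from them. We prove that the gain can be exponential. RoPE creates slow directions that mix two rotary pairs in both the query and key projections. No preconditioner that treats the two projections separately removes the resulting ill-conditioning. For a softmax head of dimension $d$ with standard frequencies and fixed base and context, every optimizer built from matrix operations on its gradients, including Muon and Shampoo with arbitrary tuning, can need $\Omega(d)$ steps from the identity initialization to reduce the loss by a fixed factor. We introduce *Cross-Pair Preconditioning* (CPP), which needs $O(\log d)$ steps on the same problem. More generally, if the loss has condition number $\kappa$ as a function of the attention kernel, CPP converges at rate $1-1/(8\kappa)$, whatever the frequencies, context length and conditioning of the weights. Queries may start anywhere. Keys must start within relative distance of order $\kappa^{-1/2}$, and this radius is optimal.

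## 1 INTRODUCTION

Without positional encoding, an attention head sees its query and key projections only through their product. Any change of basis in the queries can be undone in the keys. RoPE (Su et al., 2021) places a rotation between the two projections, turning each pair of coordinates at its own frequency. Mixing two pairs is then no longer free, but it is almost free when their frequencies are close. Two clocks running at nearly the same speed are hard to tell apart over a short window. The loss therefore has a long, shallow valley, and moving along it requires query and key updates that nearly cancel.

Anonymous (2026) proposed giving the optimizer access to the frequencies. Their Position-Aware Preconditioning (PA) damps the turning part of each update according to a sensitivity $S_i$ attached to pair $i$, and saves 13–27% of the updates in their pretraining runs. Their analysis gives a curvature bound, a conditional step-size improvement and convergence to stationarity. It leaves open whether knowledge of the frequencies can provably accelerate training.

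Answering this takes both a lower and an upper bound. The lower bound must survive momentum, matrix preconditioning and tuning. The upper bound must control the nonlinear dynamics on a region that does not shrink as the valley flattens.

**Contribution.** We prove both bounds, with the softmax retained and both projections trained.

First, we determine the Gauss–Newton spectrum of a RoPE head. Its small eigenvalues are given by a centered version of the PA sensitivity, evaluated at *differences and sums* of frequencies. No choice of per-pair learning rates removes them (Proposition 2.3 and Theorem 3.1).

Second, we prove an oracle lower bound for all optimizers that form their iterates from gradients by sums, products and transposes. This class contains Muon, Shampoo and L-BFGS. The bound makes no assumption on step sizes, memory or stability (Theorem 3.2).

Third, we show that writing the keys in inverse coordinates straightens the valley. A damped Gauss–Newton step in these coordinates has a rate and a basin that are both independent of RoPE. The guarantee allows stochastic gradients and unrealizable targets, and its radius is optimal (Theorem 4.2 and Proposition 4.5).

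Finally, we combine the two bounds on a single problem with standard frequencies, obtaining $\Omega(d)$ steps against $O(\log d)$ (Theorem 5.1).

### 1.1 Related Work

**Optimization for attention.** Ma et al. (2026) show that a simplified Muon is insensitive to conditioning in matrix factorization and in a linear-attention problem. Our lower bound shows that this benefit does not extend to the conditioning created by RoPE. Goel et al. (2026) prove global convergence of a preconditioned method for softmax attention with a merged query–key matrix and no rotary encoding. Our guarantee treats the factorized rotary model, but is local in the keys. Our lower-bound arguments follow the resisting-oracle and chain methods of Nemirovski & Yudin (1983) and Nesterov (2004), and use low displacement rank (Kailath et al., 1979).

**Preconditioned factorization.** Tong et al. (2021) remove the dependence on the target's condition number in low-rank estimation. Closest to our upper bound, Díaz et al. (2025) analyze Levenberg–Marquardt preconditioning with geometrically decreasing damping, a template that we adopt. Their rate depends only on the outer loss, on a neighborhood determined by alignment constants of the parameterization. Our contribution is a parameterization for which the neighborhood is uniform over all frequencies. It satisfies the tangential cone condition of Hanke et al. (1995). Its derivation resembles clearing the denominator in rational fitting (Sanathanan & Koerner, 1963).

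**Rotary positional embeddings.** It is known that RoPE reduces the query–key symmetry to maps commuting with its rotations. Shirodkar (2026) builds preconditioners that respect this remaining symmetry. Gao et al. (2026) use it for cache compression and discuss nearly equal frequencies on a finite window. We study what the broken symmetries cost an optimizer.

## 2 RoPE-Induced Slow Directions

We first separate the conditioning of the task from the conditioning that RoPE adds.

**From projections to kernels.** Let $U=W_Q$ and $V=W_K$ lie in $\mathbb R^{D\times d}$, where $D\ge d=2N$. Let $R$ be block diagonal, rotating pair $i$ by $\theta_i$. The standard schedule is $\theta_i=b^{-(i-1)/N}$. A query token $x$ and a key token $x'$ at lag $h$ have unscaled score $x^\top M_hx'$, where

$$M_h=UR^hV^\top .$$

We call $M=(M_h)_h$ the *kernel*. Given a finitely supported lag distribution $\pi$, kernels have norm $\|M\|^2=\mathbb E_{h\sim\pi}\|M_h\|_F^2$. Parameters have the Frobenius norm. The objective is $f(U,V)=F(M)$, where $F\ge0$ is an excess loss.

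**Definition 2.1** (Task conditioning). *$F$ is $(\mu,\beta)$-conditioned on a set of kernels if all $M,M'$ in that set satisfy*

$$\tfrac\mu2\|M'-M\|^2\le F(M')-F(M)-\langle\nabla F(M),M'-M\rangle\le\tfrac\beta2\|M'-M\|^2$$

*and $\|\nabla F(M)\|^2\le2\beta F(M)$. Here $0<\mu\le\beta$, and we write $\kappa=\beta/\mu$.*

Every nonnegative, $\mu$-strongly convex, $\beta$-smooth function qualifies.

**A softmax head.** Let $L\ge2$, let $\pi$ be uniform on $\{1,\dots,L\}$, and draw independent tokens $x_0,\dots,x_L\sim\mathcal N(0,I_D)$. Let $p(M)$ be the softmax of the scores $x_0^\top M_hx_h/\sqrt d$. The task is to predict a position drawn from $p(M^*)$, where $M^*$ is the kernel of a target head $(U_*,V_*)$. The rescaled excess cross-entropy is

$$F_{\rm sm}(M)=d\;\mathbb E\,\mathrm{KL}\big(p(M^*)\,\|\,p(M)\big).\tag{1}$$

Let $\mathcal K_\varrho$ be the set of kernels with $\|M_h\|_{\rm op}\le\varrho$ and $\|M_h\|_F\le\varrho\sqrt d$ for all $h$. It contains the kernel of every head with $\|U\|_{\rm op}\|V\|_{\rm op}\le\varrho$.

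**Lemma 2.2** (The softmax task is well conditioned). *If $d\ge32\varrho^2$ and $M^*\in\mathcal K_\varrho$, then $F_{\rm sm}$ is $(\mu,\beta)$-conditioned on $\mathcal K_\varrho$, with $\mu,\beta$ depending only on $\varrho$.*

**The sensitivity of two pairs.** Let $\omega_1,\dots,\omega_d$ list the signed frequencies $\pm\theta_i$. Define $\hat\pi_{jk}=\mathbb E_\pi e^{\mathrm ih(\omega_j-\omega_k)}$ and

$$S_{jk}:=\min_\varphi\,\mathbb E_{h\sim\pi}\Big[4\sin^2\frac{h(\omega_j-\omega_k)-\varphi}{2}\Big]=2(1-|\hat\pi_{jk}|),\qquad S_{\min}:=\min_{j\ne k}S_{jk}.\tag{2}$$

This is the sensitivity of Anonymous (2026), with a frequency difference in place of a frequency and with a constant phase removed. In particular, $S_{jk}\le\mathrm{Var}_\pi(h)(\omega_j-\omega_k)^2$.

**Proposition 2.3** (Spectrum of a RoPE head). *Suppose the singular values of $U$ and $V$ lie in $[1/\chi,\chi]$. Let $J$ be the derivative of $(U,V)\mapsto M$, and let $H=J^*\mathcal GJ$ with $\mu I\preceq\mathcal G\preceq\beta I$. Sort the list*

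$$\tfrac12S_{jk}\ \text{ and }\ 2-\tfrac12S_{jk}\quad(1\le j,k\le d),\qquad 1\ \text{ repeated }2(D-d)d\text{ times}.$$

*Each sorted eigenvalue of $H$ lies between $\mu\chi^{-6}$ and $\beta\chi^6$ times the corresponding entry.*

Appendix A proves both statements. Without RoPE, all $S_{jk}$ vanish and the nonzero entries of the list are $1$ and $2$. RoPE leaves the top of the list unchanged and turns zeros into small positive values.

**Illustration.** Take $d=64$ and causal lags in sequences of length 256, as in Anonymous (2026). Then $\mathrm{Var}_\pi(h)=3655$. The two slowest pairs give $S_{\min}\le7.3\times10^{-6}$ for $b=10^4$, and $S_{\min}\le2.6\times10^{-9}$ for $b=10^6$.

## 3 How the Slow Directions Limit Existing Optimizers

Small eigenvalues are an obstacle only if the optimizer cannot compensate for them. We examine two families of optimizers.

### 3.1 Treating Queries and Keys Separately

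**Theorem 3.1** (Separate preconditioners retain the imbalance). *In Proposition 2.3, suppose $S_{\min}>0$ and put $s=\kappa\chi^8S_{\min}$.*

*(a) For every $P=\mathrm{blkdiag}(P_U,P_V)\succ0$, the ratio of the largest to the smallest nonzero eigenvalue of $PH$ is at least $2/s$.*

*(b) Let $q(e)=\frac12e^\top He$, and let $e_0$ be a unit eigenvector for the smallest nonzero eigenvalue of $H$. Consider any steps $e_{t+1}=e_t+(\Delta U_t,\Delta V_t)$ such that $q\le q(e_0)$ at $e_t$, at $e_t+(\Delta U_t,0)$ and at $e_t+(0,\Delta V_t)$. Then $q(e_T)\ge q(e_0)/4$ for all $T\le1/(4\sqrt s)$.*

The proof is in Appendix B.1. Part (a) covers the gradient form of PA with any multipliers, all diagonal preconditioners, and all per-matrix Kronecker preconditioners. When $\kappa=\chi=1$, none of these improves on the identity by more than a factor of two. In the illustration above, the condition number then stays above $2.7\times10^5$ and $7.6\times10^8$, respectively.

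### 3.2 Ignoring the Rotary Basis

We next allow arbitrary coupling of the two projections and drop all restrictions on the steps. Let $D=d$. A *matrix optimizer* starts at $U_0=V_0=I$. It chooses each later $U_t$ and $V_t$ in the real algebra generated by $I$, the gradients received so far, and their transposes. Every gradient evaluation counts as a step. The scalar coefficients are unrestricted and may even depend on the target.

Any function of a symmetric matrix equals a polynomial in that matrix. The class therefore includes polar factors and inverse roots. It contains Muon (Jordan et al., 2024), Shampoo (Gupta et al., 2018), conjugate gradients and L-BFGS, with any momentum, weight decay or line search.

Call a gradient *$\tau$-accurate* if its error is at most $\tau(1+\|U\|_{\rm op}+\|V\|_{\rm op})^3$.

**Theorem 3.2** (Lower bound for matrix optimizers). *Consider the loss in Eq. (1). Suppose the frequencies are distinct, lie in $(0,1]$, and $m\ge64$ of them are at most $1/L$. For every $r_0\in(0,1/10]$ there is a target with $\|U_*-I\|_F,\|V_*-I\|_F\le r_0$ for which every matrix optimizer satisfies*

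$$\|M(U_t,V_t)-M^*\|\ge\tfrac1{200}\|M(I,I)-M^*\|,\qquad f(U_t,V_t)\ge c\,f(I,I)\tag{3}$$

*for all $t\le m/(1000w)$. Here $c>0$ is absolute, and $w$ is as follows.*

*(a) With exact gradients, $w=2L$.*

*(b) For each $\tau\in(0,1)$, there is a $\tau$-accurate oracle with $w=\lceil\log_2(800dL/\tau)\rceil$.*

*Moreover, $f(I,I)\ge c\,r_0^2S_{\min}^2/L$.*

Appendix B.2 gives the proof. We split the slow pairs into two interleaved groups. The target mixes the groups through a matrix of full rank. Each gradient, however, reveals only $O(w)$ further dimensions of this mixing, whatever matrix operations produced the query. Part (b) keeps the bound informative when the context is longer than the head dimension.

## 4 Cross-Pair Preconditioning

Sec. 3 points to a method that uses the rotary basis and also couples queries with keys. A Gauss–Newton step does both. The difficulty is that the valley bends, so a long step along its tangent can leave it.

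### 4.1 From Inverse Key Coordinates to the Update

The valley follows the maps $(U,V)\mapsto(UA,VA^{-\top})$. These become linear in $A$ once the keys are inverted. Let $V_0$ have full column rank, and factor $V_0=Q\Theta$ with $Q^\top Q=I_d$. We use coordinates $x=(U,z)$ with $z=(B,Z)$, where

$$V=(Q+Z)B^{-\top}\Theta,\qquad Q^\top Z=0.\tag{4}$$

The initial point has $z_0=(I,0)$. Let $\mathcal U$ be any compact convex set containing $U_0$, however large. For $r\le1/100$, define the convex set

$$\mathcal C=\{(U,B,Z):\ U\in\mathcal U,\ \|B-I\|_{\rm op}\le r,\ \|Z\|_{\rm op}\le r,\ Q^\top Z=0\}.$$

From now on, $J_x$ denotes the derivative of $x\mapsto M(x)$.

**Lemma 4.1** (Inverse keys straighten the valley). *The set $\mathcal C$ represents every head with $U\in\mathcal U$ and $\|(V-V_0)V_0^+\|_{\rm op}\le r/2$. For all $x,x'\in\mathcal C$,*

$$\|J_x(x'-x)-(M(x')-M(x))\|\le5r\,\|M(x')-M(x)\|.\tag{5}$$

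The proof is in Appendix C.1. Taylor's theorem would bound the left side by the squared parameter distance, which can far exceed the kernel change in a slow direction. Eq. (5) bounds it by a fraction of the kernel change itself.

**Algorithm 1: Cross-Pair Preconditioning**

**Require:** $x_0$, $\mathcal C$, damping $\lambda>0$, $\eta=1/(4\beta)$ and $\rho=1-1/(8\kappa)$.

For $t=0,\dots,T-1$, evaluate one gradient $g_t$ of $f$ in the coordinates $x$, and set

$$x_{t+1}=\arg\min_{x\in\mathcal C}\ \eta\langle g_t,x-x_t\rangle+\tfrac12\|J_{x_t}(x-x_t)\|^2+\tfrac12\lambda\rho^{t+1}\|z-z_t\|^2.\tag{6}$$

The subproblem is convex. Its quadratic part depends only on the weights and the $d\times d$ table $\hat\pi_{jk}$, so it requires no pass over the data.

### 4.2 Convergence Guarantees

We allow gradients of the form $g_t=J_{x_t}^*(\nabla F(M(x_t))+\xi_t)+\zeta_t$. Conditionally on the past, $\xi_t$ has mean zero and second moment at most $\sigma^2$. The error $\zeta_t$ is arbitrary subject to $\|\zeta_t\|\le\bar\tau$.

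**Theorem 4.2** (A rate and a basin independent of RoPE). *Let $F$ be $(\mu,\beta)$-conditioned on $M(\mathcal C)$, and let $r\le1/(100\sqrt\kappa)$. For every comparator $x_\circ\in\mathcal C$ and every $T\ge1$,*

$$\min_{1\le t\le T}\mathbb Ef(x_t)\le(1+175\kappa r^2)\Big[f(x_\circ)+\rho^T\big(2\beta\Phi_0+f(x_0)\big)+\frac{2\sigma^2}\beta+\bar\tau\,\mathrm{diam}\,\mathcal C\Big],\tag{7}$$

*where $\Phi_0=\|M(x_0)-M(x_\circ)\|^2+\lambda\|z_0-z_\circ\|^2$.*

See Appendix C.2 for the proof. The leading factor is below $1.02$. Thus CPP competes with the best head in $\mathcal C$ after $O(\kappa\log(1/\varepsilon))$ steps, the order that gradient descent would need if it could train the kernel directly. Nothing is assumed about the frequencies, the lag distribution or the rank of $U$. The key matrix $V_0$ may be arbitrarily ill conditioned.

**Corollary 4.3** (Minibatch softmax training). *Consider Eq. (1), with $M^*\in M(\mathcal C)\subset\mathcal K_\varrho$, $d\ge32\varrho^2$ and $r\le1/(100\sqrt\kappa)$. With $\lambda=1$ and $n$ fresh labeled examples per step,*

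$$\min_{1\le t\le T}\mathbb E\,\mathrm{KL}\big(p(M^*)\,\|\,p(M(x_t))\big)=O_\varrho\big(\rho^T+Dd/n\big),$$

*where $\rho<1$ depends only on $\varrho$.*

### 4.3 Cost of a Step and Size of the Basin

Near a well-conditioned solution, the subproblem reduces to a linear system with an explicit preconditioner.

**Proposition 4.4** (Cross-pair multipliers). *In Theorem 4.2, take exact gradients, $\lambda=1$ and $f(x_\circ)=0$. Suppose $U_\circ$ and $V_0$ have singular values in $[1/\chi,\chi]$, and $\mathcal U$ contains the ball of radius $r$ about $U_0$. There is $c_\chi>0$, depending only on $\chi$, such that no constraint in Eq. (6) is ever active if $\|x_0-x_\circ\|\le c_\chi r$. Conjugate gradients, preconditioned by the blocks*

$$\begin{pmatrix}1&\hat\pi_{jk}\\ \overline{\hat\pi_{jk}}&1+\rho^{t+1}\end{pmatrix},\tag{8}$$

*then computes each step to relative energy-norm error $\varepsilon$ in $O_\chi(Dd^2\log(2/\varepsilon))$ operations.*

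The determinant of this block is comparable to $S_{jk}+\rho^{t+1}$. Whereas PA damps the turns within one pair, CPP amplifies the cancelling motion between two pairs by about $(S_{jk}+\rho^{t+1})^{-1}$.

The restriction on the keys cannot be relaxed by more than a constant factor.

**Proposition 4.5** (The radius is optimal). *Fix any frequencies and any $\pi$. Let $D=2d$, $\kappa\ge100$ and $U_0=V_0=[I;0]$. Consider any deterministic algorithm that evaluates $F$ and $\nabla F$ at fewer than $\frac12e^{3d/(4\kappa)}$ heads, including its initial point and its output. There is a loss with global condition number at most $\kappa$ for which none of these heads improves on the initial loss, although the loss vanishes at a head with $\|(V_*-V_0)V_0^+\|_{\rm op}=10/\sqrt\kappa$.*

Appendices C.3 and C.4 prove the two propositions.

## 5 An Exponential Separation

We now compare the methods on one problem.

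**Theorem 5.1** (Position awareness gives an exponential speedup). *Use the standard schedule with base $b$. Let $2\le L\le\sqrt b$ and $D=d\ge256$. There is a target for the softmax loss such that, starting from $U_0=V_0=I$:*

*(a) Every matrix optimizer needs $\Omega(d/L)$ exact gradients to reach $f<c\,f(I,I)$. With $\tau$-accurate gradients, it needs $\Omega(d/\log(db/\tau))$ in the worst case.*

*(b) CPP reaches $f\le\varepsilon f(I,I)$ within $O(\log(db/\varepsilon))$ steps. This holds for exact gradients and for all $\tau$-accurate gradients with $\tau\le\varepsilon/\mathrm{poly}(d,b)$.*

*All constants and the polynomial are absolute.*

The proof is in Appendix D. For fixed $b$ and $L$, the comparison is $\Omega(d)$ against $O(\log d)$. If $b$ and $L$ grow polynomially with $d$ and gradients have inverse-polynomial accuracy, it is $\Omega(d/\log d)$ against $O(\log d)$.

## 6 Conclusion

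RoPE slows training through directions that mix pairs of similar frequency. Per-pair learning rates and generic matrix preconditioners do not remove this cost, whereas a cross-pair preconditioner removes it on a region of optimal radius.

These results have limits. Theorem 3.2 is a worst-case statement from an exactly orthogonal initialization, and its constants are informative only for large $d$. It does not cover entrywise methods such as AdamW or PA, for which we prove only Theorem 3.1. Definition 2.1 is verified for one softmax head, not for a deep network. We report no experiments, and our bounds neither explain nor contradict the constant-factor gains observed with PA.

## REFERENCES

Anonymous. One learning rate, many positional steps: Position-aware RoPE preconditioning. *arXiv:2612.20186*, 2026.

M. Díaz, L. Jiang, and A. G. Labassi. Preconditioned subgradient method for composite optimization: overparameterization and fast convergence. *arXiv:2509.11486*, 2025.

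Y. Gao, X. Yang, L. Meng, Y. Chen, and D. Li. GaugeRoPE: RoPE-compatible executable latent attention. *arXiv:2611.20524*, 2026.

G. Goel, M. Soltanolkotabi, and P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. *arXiv:2603.01514*, 2026.

V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. In *ICML*, 2018.

M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik*, 72, 1995.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

T. Kailath, S.-Y. Kung, and M. Morf. Displacement ranks of matrices and linear equations. *Journal of Mathematical Analysis and Applications*, 68, 1979.

J. Ma, Y. Huang, Y. Chi, and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. *arXiv:2601.13474*, 2026.

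A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

C. Sanathanan and J. Koerner. Transfer function synthesis as a ratio of two complex polynomials. *IEEE Transactions on Automatic Control*, 8, 1963.

T. P. Shirodkar. Dead-direction conditioners: Gauge-equivariant preconditioning for deep networks. *arXiv:2606.29176*, 2026.

J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *arXiv:2104.09864*, 2021.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

T. Tong, C. Ma, and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 22, 2021.

## A Task Conditioning and the Rotary Spectrum

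### A.1 Proof of Lemma 2.2

Put $a_h=x_0^\top M_hx_h/\sqrt d$ and $\Lambda(M)=d\,\mathbb E\log\sum_he^{a_h}$. Then

$$F_{\rm sm}(M)=\Lambda(M)-\Lambda(M^*)-\langle\nabla\Lambda(M^*),M-M^*\rangle.$$

For a kernel direction $E$, write $e_h=x_0^\top E_hx_h$. We have $\nabla^2\Lambda[E,E]=\mathbb E\,\mathrm{Var}_{h\sim p}(e_h)$. This is at most $\sum_h\mathbb Ee_h^2=L\|E\|^2$, so $\Lambda$ is convex and $\nabla\Lambda$ is globally $L$-Lipschitz.

Now let $M\in\mathcal K_\varrho$ and $K=e^{16\varrho^2}$. If $\sum_h|c_h|\le4$, then $\Sigma=\sum_hc_h^2M_hM_h^\top/d$ satisfies $\|\Sigma\|_{\rm op}\le1/2$ and $\mathrm{tr}\,\Sigma\le16\varrho^2$. Integrating the keys and then the query gives

$$\mathbb Ee^{\sum_hc_ha_h}=\det(I-\Sigma)^{-1/2}\le e^{\mathrm{tr}\,\Sigma}\le K.$$

Jensen's inequality gives $p_h\le e^{a_h-\bar a}/L$, where $\bar a$ is the mean score. Also $1/(p_hp_k)=\sum_{l,l'}e^{a_l+a_{l'}-a_h-a_k}$. Hence

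$$\mathbb Ep_h^2\le K/L^2,\qquad\mathbb E[1/(p_hp_k)]\le KL^2.$$

Any linear combination $\xi$ of the $e_h$ is centered Gaussian given $x_0$, with variance a positive semidefinite quadratic form in $x_0$. Thus $\mathbb E\xi^4\le9(\mathbb E\xi^2)^2$, and Hölder's inequality gives $(\mathbb E|\xi|)^2\ge\mathbb E\xi^2/9$. By Cauchy–Schwarz,

$$\nabla^2\Lambda[E,E]\le\mathbb E\sum_hp_he_h^2\le3\sqrt K\,\|E\|^2,\tag{A.1}$$

and

$$\nabla^2\Lambda[E,E]=\frac12\sum_{h\ne k}\mathbb E[p_hp_k(e_h-e_k)^2]\ge\frac12\sum_{h\ne k}\frac{\|E_h\|_F^2+\|E_k\|_F^2}{9KL^2}\ge\frac{\|E\|^2}{18K}.$$

Since $\mathcal K_\varrho$ is convex, it follows that $\|\nabla F_{\rm sm}\|^2\le9K\|M-M^*\|^2\le324K^2F_{\rm sm}$. We may take $\mu=1/(18K)$ and $\beta=162K^2$. □

### A.2 Proof of Proposition 2.3

Write a perturbation as $\dot U=UX+X_\perp$ and $\dot V=VY^\top+Y_\perp$, with $U^\top X_\perp=V^\top Y_\perp=0$. Its first-order effect on $M_h$ is the orthogonal sum

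$$U(XR^h+R^hY)V^\top+X_\perp R^hV^\top+UR^hY_\perp^\top.$$

Therefore $\|J(\dot U,\dot V)\|^2$ is within factors $\chi^{\pm4}$ of

$$\mathcal Q=\mathbb E_h\|XR^h+R^hY\|_F^2+\|X_\perp\|_F^2+\|Y_\perp\|_F^2.\tag{A.2}$$

Complexify and pass to a unitary eigenbasis of $R$. The first term becomes

$$\sum_{j,k}\Big(|X_{jk}|^2+|Y_{jk}|^2+2\,\mathrm{Re}\big(\overline{X_{jk}}\,\hat\pi_{jk}Y_{jk}\big)\Big).$$

Each summand has eigenvalues $1\pm|\hat\pi_{jk}|$, so $\mathcal Q$ has the stated spectrum. Finally, $\|(\dot U,\dot V)\|^2$ is within factors $\chi^{\pm2}$ of $\|(X,Y,X_\perp,Y_\perp)\|^2$. The Courant–Fischer principle completes the proof. □

## B Lower Bounds

### B.1 Proof of Theorem 3.1

The null space of $H$ has dimension $d$, and its next eigenvalue satisfies $\lambda_+\le\beta\chi^6S_{\min}/2$. Both diagonal blocks of $H$ dominate $\mu\chi^{-2}I$, because $\|\dot UR^hV^\top\|_F\ge\|\dot U\|_F/\chi$ and likewise for $\dot V$.

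For (a), a top eigenvector of $P$ can be chosen inside one block. Hence $\lambda_{\max}(P^{1/2}HP^{1/2})\ge\|P\|_{\rm op}\,\mu\chi^{-2}$. Since $H^{1/2}PH^{1/2}\preceq\|P\|_{\rm op}H$, the smallest nonzero eigenvalue of $PH$ is at most $\|P\|_{\rm op}\lambda_+$. Dividing gives the claim.

For (b), the triangle inequality gives $\|H^{1/2}(\Delta U_t,0)\|\le2\sqrt{\lambda_+}$. Thus $\|\Delta U_t\|^2\le2s$, and the same holds for $\Delta V_t$. It follows that $\langle e_T,e_0\rangle\ge1-2T\sqrt s\ge1/2$. Finally, $q(e_T)\ge\langle e_T,e_0\rangle^2q(e_0)$. □

### B.2 Proof of Theorem 3.2

We construct the target, bound the rank of one block of every iterate, and show that a block of low rank forces a large error. Note that $S_{\min}>0$, because the signed frequencies are distinct modulo $2\pi$ and the support of $\pi$ contains consecutive integers.

**Step 1: two interleaved groups.** Identify $\mathbb R^d$ with $\mathbb C^N$, so that $R=\mathrm{diag}(e^{\mathrm i\theta_i})$. A complex matrix is then also a real $d\times d$ matrix. Put

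$$W=\mathrm{diag}(e^{\mathrm i\theta_i/2}),\qquad\mathsf TY=WYW^{-1}.$$

Let $n=\lfloor m/2\rfloor$, and choose frequencies

$$\alpha_1<\alpha_1'<\dots<\alpha_n<\alpha_n'\le1/L.$$

Let $\Pi,\Pi',\Pi''$ project onto the unprimed pairs, the primed pairs and all remaining pairs. On a complex matrix $Y=\Pi Y\Pi'$, the map $\mathsf T$ multiplies entry $(j,k)$ by $y_{jk}=e^{\mathrm i(\alpha_j-\alpha_k')/2}$.

Set $a_j=\tan(\alpha_j/4)$ and $a_j'=\tan(\alpha_j'/4)$. By interlacing, Löwner's formula

$$v_j^2=\prod_k(a_k'-a_j)\Big/\prod_{k\ne j}(a_k-a_j)$$

defines a real vector $v$. The matrix $\mathrm{diag}(a)+vv^\top$ has eigenvalues $a_k'$, since its monic characteristic polynomial agrees with $\prod_k(x-a_k')$ at all $n$ points $a_j$. It therefore equals $C\,\mathrm{diag}(a')C^\top$ for a real orthogonal $C$, and the matrix $((a_k'-a_j)C_{jk})=vv^\top C$ has rank one.

Regard $C$ as a complex matrix with $C=\Pi C\Pi'$. The identity

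$$e^{\mathrm i\alpha_j/2}-e^{\mathrm i\alpha_k'/2}=\frac{2\mathrm i(a_j-a_k')}{(1-\mathrm ia_j)(1-\mathrm ia_k')}$$

shows that the commutator $[W,C]$ has complex rank one.

**Step 2: the target.** Define $X=\Pi X\Pi'$ and the target by

$$X_{jk}=C_{jk}\frac{1+y_{jk}}{1-y_{jk}},\qquad U_*=I+\gamma X,\qquad V_*^\top=I-\gamma\,\mathsf T^{-L-1}X.$$

Choose $\gamma>0$ so that $\gamma\|X\|_F=r_0\sqrt{S_{\min}/L}$, using the real Frobenius norm. This quantity is at most $r_0$. Any product of two matrices of the form $\Pi Y\Pi'$ vanishes, so $U_*^{\pm1}$ and $V_*^{\pm1}$ have operator norm at most $1.1$.

For $\omega=\alpha_j-\alpha_k'$, we have $|X_{jk}|=|C_{jk}|\cot(|\omega|/4)$. Moreover, $L\le\cot(|\omega|/4)\le4/|\omega|$ and $S_{\min}\le L^2\omega^2/12$. Thus $L\sqrt n\le\|X\|_F\le2L\sqrt{n/S_{\min}}$. The scale $\nu=\gamma L\sqrt n$ consequently satisfies

$$\frac{r_0S_{\min}}{2\sqrt L}\le\nu\le r_0\sqrt{S_{\min}/L}.\tag{B.1}$$

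Write $A_h=M_hR^{-h}$ and $l(h)=2h-L-1$. Then

$$A_h=U\,\mathsf T^{2h}(V^\top),\qquad A_h^*=I+\gamma\big(X-\mathsf T^{l(h)}X\big).\tag{B.2}$$

Since $|(1+y)(1-y^l)/(1-y)|\le2|l|$ on the unit circle,

$$\|M(I,I)-M^*\|\le\sqrt8\,\nu.\tag{B.3}$$

Each key token is rotation invariant, so replacing $(M,M^*)$ by $(A,A^*)$ leaves the loss unchanged. With $G=\nabla\Lambda(A)-\nabla\Lambda(A^*)$, the gradients are

$$\nabla_Uf=\mathbb E_h\big[G_h\,\mathsf T^{2h}(V)\big],\qquad\nabla_Vf=\mathbb E_h\big[\mathsf T^{-2h}(G_h^\top U)\big].\tag{B.4}$$

**Step 3: a chain of algebras.** Define the real algebras

$$\mathcal D=\mathrm{span}_{\mathbb R}\{\Pi,\Pi',\Pi''\},\qquad\mathcal B=\mathcal D+\mathrm{span}_{\mathbb R}\{C,C^\top\}.$$

Let $E_0$ be the smallest $\mathcal B$-invariant complex subspace containing the ranges of $[W^{\pm1},C]$ and $[W^{\pm1},C^\top]$. Each range is a complex line inside one group, so $\dim_{\mathbb C}E_0\le8$. Put $E_k=\sum_{|l|\le k}W^lE_0$. Then $\dim_{\mathbb R}E_k\le16(2k+1)$.

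Let $\mathcal N_k$ consist of the real matrices whose row and column spaces lie in $E_k$. By telescoping, $[W^l,C]$ and $[W^l,C^\top]$ have range in $E_{|l|}$. Hence $E_k$ is $\mathcal B$-invariant. It follows that $\mathcal D+\mathcal N_k$ and $\mathcal B+\mathcal N_k$ are unital algebras closed under transposition, with $\mathcal N_k$ as an ideal. It also follows that

$$\mathsf T^lY-Y\in\mathcal N_{k+|l|}\qquad\text{for all }Y\in\mathcal B+\mathcal N_k.\tag{B.5}$$

The softmax respects such algebras: *if all $A_h$ lie in a unital algebra $\mathcal A$ closed under transposition, then so do all $\nabla\Lambda(A)_h$.* Indeed, $\Lambda$ is invariant under simultaneous orthogonal conjugation. Thus $\nabla\Lambda(A)_h$ commutes with every orthogonal element of the commutant $\mathcal A'$. These elements include the reflections in eigenspaces of symmetric elements of $\mathcal A'$, and the exponentials of its skew elements. So $\nabla\Lambda(A)_h$ commutes with all of $\mathcal A'$. The double commutant theorem, $\mathcal A''=\mathcal A$, proves the claim.

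**Step 4: the oracle.** For $l\ge0$, define

$$p_l(y)=\sum_{i=0}^w\binom li(y-1)^i,\qquad p_{-l}(y)=p_l(1/y).$$

These are real Laurent polynomials with exponents in $[-w,w]$, and $p_l(1)=1$. At queries in $\bigcup_k(\mathcal D+\mathcal N_k)$, the oracle evaluates Eqs. (B.2) and (B.4) with every $\mathsf T^l$ replaced by $p_l(\mathsf T)$. We mark the resulting quantities with hats. At other queries it returns the exact gradient. When $w=2L$, the oracle is exact everywhere.

We have $\hat A_h^*=I+\gamma\,q_{l(h)}(\mathsf T)C$, where

$$q_l(y)=(1+y)\frac{1-p_l(y)}{1-y}.$$

This too is a real Laurent polynomial with exponents in $[-w,w]$. By Eq. (B.5), $\hat A_h^*\in\mathcal B+\mathcal N_w$. By Step 3, $K_h:=\nabla\Lambda(\hat A^*)_h$ lies in the same algebra.

The components of $K_h$ along $C$ and $C^\top$ cancel when we average over lags. To see this, let $\iota$ be complex conjugation followed by $I-2\Pi'$. It is a real orthogonal involution that commutes with $\mathcal D$. It satisfies $\iota C\iota=-C$ and $\iota W\iota=W^{-1}$, so it preserves every $E_k$. On the unit circle, $q_{-l}(y)=-\overline{q_l(y)}$. Therefore $\iota\hat A_h^*\iota=\hat A_{L+1-h}^*$. Since $\Lambda$ is also invariant under permutations of the lags, $\iota K_h\iota=K_{L+1-h}$. The mean $\bar K=\mathbb E_hK_h$ thus satisfies

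$$\bar K=\tfrac12(\bar K+\iota\bar K\iota)\in\mathcal D+\mathcal N_w.\tag{B.6}$$

Now suppose $U,V\in\mathcal D+\mathcal N_k$. Then $\hat A_h$ and $\nabla\Lambda(\hat A)_h$ lie in $\mathcal D+\mathcal N_{k+w}$. Hence

$$\hat G_h\in\mathcal B+\mathcal N_{k+w},\qquad\mathbb E_h\hat G_h\in\mathcal D+\mathcal N_{k+w}.$$

By Eq. (B.5), the returned gradients equal $(\mathbb E_h\hat G_h)V$ and $(\mathbb E_h\hat G_h)^\top U$ modulo $\mathcal N_{k+2w}$. Both therefore lie in $\mathcal D+\mathcal N_{k+2w}$. By induction, every matrix optimizer has $U_t,V_t\in\mathcal D+\mathcal N_{2wt}$. In particular,

$$\mathrm{rank}(\Pi U_t\Pi')\le16(4wt+1).\tag{B.7}$$

**Step 5: accuracy of the oracle.** In case (b), put $\delta=e^42^{-w}\le1$. If $|y|=1$, $|y-1|\le1/L$ and $|l|\le2L$, the binomial tail gives

$$|p_l(y)-y^l|\le L|y-1|\sum_{i>w}\frac{2^i}{i!}\le L|y-1|\,\delta.$$

All matrices above lie in the span of $\Pi''$ and the matrices supported on the two groups. On this invariant space, $\mathsf T$ is orthogonal and its eigenvalues are within $1/L$ of $1$. So $p_l(\mathsf T)-\mathsf T^l$ has norm at most $\delta$ there. The same scalar bound gives $\|\hat A^*-A^*\|\le\sqrt8\,\nu\delta\le\delta$.

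Write $u=1+\|U\|_{\rm op}+\|V\|_{\rm op}$. Since $\nabla\Lambda$ is $L$-Lipschitz,

$$\|\hat G-G\|\le2L\sqrt d\,u^2\delta,\qquad\|\hat G\|\le5L\sqrt d\,u^2.$$

Each gradient in Eq. (B.4) consequently has error at most $7dLu^3\delta$. The total is at most $\tau u^3$, because $14e^4<800$.

**Step 6: low rank forces a large error.** We now use the unitary eigenbasis of $R$ in $\mathbb C^d$, with the vector $(1,-\mathrm i)/\sqrt2$ for each frequency $+\theta_i$. In this basis, define the seminorm $|Y|_S^2=\sum_{j,k}S_{jk}|Y_{jk}|^2$.

**Lemma B.1** (Stability of the factorization). *If $\|(UR^hV^\top-R^h)_h\|\le e\le\sqrt{S_{\min}}/8$, then $U\Gamma=I+Y$ for some diagonal $\Gamma$ and some $Y$ with zero diagonal and $|Y|_S\le8e$.*

*Proof.* Put $\Delta_h=M_h-R^h$, and choose $h_0$ with $\|\Delta_{h_0}\|_F\le e<1/2$. Then $M_{h_0}$ is invertible, with inverse of operator norm at most $2$. Since $M_hM_{h_0}^{-1}=UR^{h-h_0}U^{-1}$,

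$$UR^{h-h_0}-R^{h-h_0}U=\Xi_hU,\qquad\Xi_h=(\Delta_h-R^{h-h_0}\Delta_{h_0})M_{h_0}^{-1},$$

and $\|\Xi\|\le4e$. Multiply on the right by a diagonal $\Gamma$ and take mean squared entries. Eq. (2) gives

$$|U\Gamma|_S\le4e\,\|U\Gamma\|_{\rm op}.$$

If some $U_{kk}$ vanished, choosing $\Gamma$ to select column $k$ would give $\sqrt{S_{\min}}\le4e$, a contradiction. We may thus choose $\Gamma$ so that $U\Gamma=I+Y$ with $Y$ of zero diagonal. Then $|Y|_S\le4e(1+|Y|_S/\sqrt{S_{\min}})\le4e+|Y|_S/2$. □

Fix $t\le m/(1000w)$ and let $\ell=\mathrm{rank}(\Pi U_t\Pi')$. Then $2\ell+1\le n/2$. For $t=0$ this holds because $\ell=0$. For $t\ge1$ it follows from Eq. (B.7), which gives $2\ell+1\le161wt$, and from $n\ge m/3$.

Suppose that $\|M(U_t,V_t)-M^*\|\le\nu/64$. By Eq. (B.1), Lemma B.1 applies to $(U_*^{-1}U_t,V_*^{-1}V_t)$ with $e=\nu/32$. It gives

$$U_t\Gamma=(I+\gamma X)(I+Y),\qquad|Y|_S\le\nu/4.$$

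Also $|\gamma XY|_S\le\sqrt2\,\gamma\|X\|_F|Y|_S/\sqrt{S_{\min}}\le|Y|_S/10$. Hence

$$|U_t\Gamma-I-\gamma X|_S\le\nu/3.\tag{B.8}$$

Restrict to rows of frequency $+\alpha_j$ and columns of frequency $+\alpha_k'$. This block of $X$ is $(X_{jk})$, and this block $Z$ of $U_t\Gamma$ has rank at most $\ell$. For $\omega=\alpha_j-\alpha_k'$ and independent lags $h,h'$, we have $|(h-h')\omega|\le1$. The weight of entry $(j,k)$ in the seminorm is therefore at least

$$1-|\mathbb Ee^{\mathrm ih\omega}|^2=\mathbb E\big[1-\cos((h-h')\omega)\big]\ge\frac{11}{24}\cdot\frac{L^2-1}6\,\omega^2\ge\frac{L^2}5|1-y_{jk}|^2.$$

By the definition of $X$,

$$(1-y_{jk})(Z_{jk}-\gamma X_{jk})=(1-y_{jk})Z_{jk}+\gamma(1-y_{jk})C_{jk}-2\gamma C_{jk}.$$

The first term on the right defines a matrix of rank at most $2\ell$, and the second a matrix of rank one. Since $C$ is orthogonal, the Eckart–Young theorem gives

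$$|U_t\Gamma-I-\gamma X|_S^2\ge\frac{L^2}5\cdot4\gamma^2(n-2\ell-1)\ge\frac25\nu^2.$$

This contradicts Eq. (B.8). Thus $\|M(U_t,V_t)-M^*\|>\nu/64$. Together with Eq. (B.3), this proves the first inequality in Eq. (3).

Finally, Eq. (B.1) shows that the ball of radius $\nu/64$ about $M^*$ lies in $\mathcal K_2$. So does $M(I,I)$. Lemma 2.2 applies with absolute constants because $d\ge128$. Convexity along rays from $M^*$ gives $f(U_t,V_t)\ge\frac\mu2(\nu/64)^2$, while Eq. (B.3) gives $f(I,I)\le4\beta\nu^2$. This proves the second inequality. Taking $t=0$ and using Eq. (B.1) gives the lower bound on $f(I,I)$. □

## C Optimization Guarantees and Proofs

### C.1 Proof of Lemma 4.1

For the first claim, write $V\Theta^{-1}=Q+E$, so that $\|E\|_{\rm op}\le r/2$. Take $B^{-\top}=I+Q^\top E$ and $Z=(I-QQ^\top)EB^\top$. These satisfy Eq. (4), and both $\|B-I\|_{\rm op}$ and $\|Z\|_{\rm op}$ are at most $(r/2)/(1-r/2)\le r$.

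For the second claim, put $K_h=M_hQ$. Then

$$K_hB=UR^h\Theta^\top,\qquad M_h=K_h(Q+Z)^\top.\tag{C.1}$$

Let dots denote derivatives at $x$ in the direction $x'-x$. The right side of the first identity is linear in $U$, so

$$\dot K_hB+K_h(B'-B)=K_h'B'-K_hB.$$

Thus $\dot K_h=(K_h'-K_h)B'B^{-1}$. The second identity gives

$$\dot M_h=\dot K_h(Q+Z)^\top+K_h(Z'-Z)^\top,$$

$$M_h'-M_h=(K_h'-K_h)(Q+Z')^\top+K_h(Z'-Z)^\top.$$

Subtracting yields the exact formula

$$\dot M_h-(M_h'-M_h)=(M_h'-M_h)\,Q\big[(B'-B)B^{-1}(Q+Z)^\top-(Z'-Z)^\top\big].$$

The bracket has operator norm at most $2r\sqrt{1+r^2}/(1-r)+2r\le5r$. □

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Put $\delta=5r\le1/(20\sqrt\kappa)$, $\gamma=6\kappa\delta^2$ and $f_t=f(x_t)$. Define

$$e_t=\|M(x_t)-M(x_\circ)\|,\qquad\Phi_t=e_t^2+\lambda\rho^t\|z_t-z_\circ\|^2.$$

At step $t$, write $G=\nabla F(M(x_t))$ and

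$$a=\|M(x_{t+1})-M(x_t)\|,\qquad p=J_{x_t}(x_{t+1}-x_t),\qquad q=J_{x_t}(x_\circ-x_t).$$

The optimality condition of Eq. (6), tested at $x_\circ$, implies

$$\eta\langle G+\xi_t,p-q\rangle\le\langle p,q-p\rangle+\frac{\lambda\rho^{t+1}}2\big(\|z_t-z_\circ\|^2-\|z_{t+1}-z_\circ\|^2\big)+\eta\bar\tau\,\mathrm{diam}\,\mathcal C.\tag{C.2}$$

By Lemma 4.1, $p$ and $q$ differ from the corresponding kernel differences by at most $\delta a$ and $\delta e_t$. Polarization and Young's inequality give

$$\begin{aligned}\langle p,q-p\rangle&\le\tfrac12(a^2+e_t^2-e_{t+1}^2)+(2\delta+\delta^2)ae_t-(1-\delta)^2a^2\\&\le\tfrac12(e_t^2-e_{t+1}^2)-\tfrac14a^2+9\delta^2e_t^2.\end{aligned}\tag{C.3}$$

Here $9\delta^2\le\eta\mu/8$. Definition 2.1 gives

$$\eta\langle G,p-q\rangle\ge\eta\big(f_{t+1}-f(x_\circ)\big)-\tfrac18a^2+\tfrac{\eta\mu}2e_t^2-\eta\delta\|G\|(a+e_t).\tag{C.4}$$

Using $\|G\|^2\le2\beta f_t$ and Young's inequality again,

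$$\eta\delta\|G\|(a+e_t)\le\tfrac1{16}a^2+\tfrac{\eta\mu}8e_t^2+\eta\gamma f_t,\qquad\eta|\langle\xi_t,p\rangle|\le\tfrac1{16}a^2+5\eta^2\|\xi_t\|^2.$$

Also $\mathbb E\langle\xi_t,q\rangle=0$, since $q$ is determined by the past. Substitute these bounds into Eq. (C.2). The terms in $a^2$ cancel. Since $\rho=1-\eta\mu/2$, we obtain

$$\mathbb E\Phi_{t+1}+2\eta\,\mathbb E\big[f_{t+1}-\gamma f_t-\bar f\,\big]\le\rho\,\mathbb E\Phi_t,\tag{C.5}$$

where $\bar f=f(x_\circ)+2\sigma^2/\beta+\bar\tau\,\mathrm{diam}\,\mathcal C$. Multiply by $\rho^{T-1-t}$ and sum over $t$:

$$\sum_{t=1}^T\rho^{T-t}\big[(1-\gamma/\rho)\mathbb Ef_t-\bar f\,\big]\le\rho^T(2\beta\Phi_0+f_0).$$

The weights sum to at least one. Since $\rho\ge7/8$ and $\kappa\delta^2\le1/400$, we have $(1-\gamma/\rho)^{-1}\le1+7\kappa\delta^2=1+175\kappa r^2$. This proves Eq. (7). □

*Proof of Corollary 4.3.* For one example with label $y$, the derivative of the rescaled loss in direction $E$ is $\sqrt d\sum_h(p_h-\mathbf 1_{y=h})\,x_0^\top E_hx_h$. Applying Eq. (A.1) at $M$ and at $M^*$ bounds its second moment by $O_\varrho(d\|E\|^2)$. Only the projection of the noise onto the range of $J_{x_t}$ affects $g_t$. That range has dimension at most $2Dd$, so we may take $\sigma^2=O_\varrho(Dd^2/n)$. Both $\Phi_0$ and $f_0$ are $O_\varrho(d)$. Apply Eq. (7) with the target as comparator and divide by $d$. □

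### C.3 Proof of Proposition 4.4

Here $\bar f=0$, so Eq. (C.5) gives $\Phi_t+2\eta f_t\le\rho^t(\Phi_0+2\eta f_0)$. Since $F(M(x_\circ))=0$, the gradient vanishes there and $f_0\le\beta e_0^2/2$. Hence $e_t^2\le2\Phi_0$ and $\|z_t-z_\circ\|^2\le2\Phi_0$.

By Eq. (C.1),

$$(U_t-U_\circ)R^h\Theta^\top=\big(M_h(x_t)-M_h(x_\circ)\big)QB_t+M_h(x_\circ)Q(B_t-B_\circ).$$

Therefore $\|x_t-x_\circ\|=O_\chi(\sqrt{\Phi_0})=O_\chi(\|x_0-x_\circ\|)$. For small enough $c_\chi$, every iterate is interior to $\mathcal C$ relative to the subspace $Q^\top Z=0$, and $U_t,V_t$ have singular values in $[1/(2\chi),2\chi]$. Each step then solves a linear system.

Differentiating Eq. (4) gives

$$\dot V\Theta^{-1}B^\top=\dot Z-(Q+Z)B^{-\top}\dot B^\top.$$

The norm of the right side is within a factor of two of $\|\dot z\|$. In the coordinates of Appendix A.2, the quadratic form of the system is thus equivalent to $\mathcal Q+\rho^{t+1}\|Y\|_F^2$, with constants depending only on $\chi$. The latter form consists of the blocks in Eq. (8) and the identity on $(X_\perp,Y_\perp)$. Preconditioned conjugate gradients therefore needs $O_\chi(\log(2/\varepsilon))$ iterations.

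Each iteration uses matrix products of cost $O(Dd^2)$ and averages of the form $\mathbb E_h[R^{\pm h}YR^{\mp h}]$. In the eigenbasis of $R$, such an average is an entrywise product with the table $\hat\pi_{jk}$ or its conjugate. □

### C.4 Proof of Proposition 4.5

We use the interpolation theorem of Taylor et al. (2017). For $0\le\mu<\beta$, finitely many triples $(M^i,G^i,F^i)$ are the points, gradients and values of a $\mu$-strongly convex, $\beta$-smooth function if and only if, for all $i,j$,

$$F^i-F^j-\langle G^j,M^i-M^j\rangle\ge\frac\mu2\|M^i-M^j\|^2+\frac{\|G^i-G^j-\mu(M^i-M^j)\|^2}{2(\beta-\mu)}.\tag{C.6}$$

Put $r=10/\sqrt\kappa\le1$, $\mu=r^2/16$ and $\beta=25/4$. Let $\bar M_h=\mathrm{blkdiag}(R^h,rR^h)$, and run the algorithm on $\frac12\|M-\bar M\|^2$. For a queried kernel $M$, write $y=M-\bar M$ and $s=\|y\|^2$. Each $M_h$ has rank at most $d$, so $s\ge r^2d$ by the Eckart–Young theorem. Equality holds at the initial point.

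Choose independent random signs for the $N$ pairs, and let $\Sigma$ be the corresponding diagonal matrix. The head $U_*=[I;\Sigma]$, $V_*=[I;r\Sigma]$ has kernel $M^*=\bar M+\Xi$. Here $\Xi$ is a signed sum of $N$ orthogonal kernels, each of squared norm at most $4$. Hoeffding's inequality gives

$$\Pr\big(|\langle y,\Xi\rangle|>s/4\big)\le2e^{-s/128}\le2e^{-3d/(4\kappa)}.$$

By a union bound, some choice of signs has $|\langle y,\Xi\rangle|\le s/4$ at every query.

Add the triple $(M^*,0,0)$ to the observed triples. Eq. (C.6) holds between any two observed triples because $\mu\le1\le\beta$. Between an observed triple and the new one, its left side is $s/2$ or $s/2-\langle y,\Xi\rangle$, hence at least $s/4$. Since $\|y-\Xi\|^2\le3s/2+2d\le4s/r^2$, its right side is at most

$$s/8+(9/8)^2s/12\le s/4.$$

An interpolating loss therefore exists, and its minimum value $0$ is attained at $M^*$. The algorithm makes the same queries on this loss and never improves on its initial value. □

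## D Proof of the Separation

*Proof of Theorem 5.1.* At least $\lfloor d/4\rfloor\ge64$ standard frequencies are at most $b^{-1/2}\le1/L$. Let $\mu,\beta$ be the absolute constants of Lemma 2.2 for $\varrho=2$, and put $r=1/(100\sqrt\kappa)$. Theorem 3.2 with $r_0=r/2$ supplies the target and proves (a).

For (b), take $Q=\Theta=I$, $\mathcal U=\{U:\|U\|_{\rm op}\le3/2\}$ and $\lambda=1$. Then $M(\mathcal C)\subset\mathcal K_2$, and Lemma 4.1 places the target in $\mathcal C$.

Distinct signed frequencies have a difference $\omega$ with $1/(Nb)\le|\omega|\le2$. Two independent lags differ by exactly one with probability at least $1/L$. Hence, for $j\ne k$,

$$S_{jk}\ge1-|\hat\pi_{jk}|^2\ge\frac{1-\cos\omega}L\ge\frac1{3LN^2b^2}.$$

The last claim of Theorem 3.2 now gives $f(I,I)\ge1/\mathrm{poly}(d,b)$.

On $\mathcal C$, the weights and the derivative of Eq. (4) have bounded operator norms. A $\tau$-accurate gradient therefore has $\bar\tau=O(\tau)$. Also $\mathrm{diam}\,\mathcal C=O(\sqrt d)$, and $\Phi_0$ and $f(I,I)$ are $O(d)$. Theorem 4.2 yields

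$$\min_{1\le t\le T}f(x_t)=O\big(d\rho^T+\tau\sqrt d\big),$$

with an absolute $\rho<1$. This is at most $\varepsilon f(I,I)$ for $T=O(\log(db/\varepsilon))$ and $\tau\le\varepsilon/\mathrm{poly}(d,b)$. □
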